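# The Computational Price of Multiple Smoothing Parameters in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

*A penalized spline fit of a varying-coefficient model has one smoothing parameter for each of its $p$ coefficient functions. This article asks how close an efficient algorithm can come to the prediction risk of the best choice. The coefficient functions are splines, the errors are normal with known variance, and a condition number measuring concurvity is bounded by a fixed $\kappa$. All comparisons allow an additive remainder, which is given in the theorems. For a basis of size $o(n)$ and under a mild bound on the signal, a factor arbitrarily close to $\kappa^2$ is attained in polynomial time, and any factor $1+\gamma$ is attained in time $C^p n^{O(1)}$. Both bounds have the right form, even for cubic splines and i.i.d. normal covariate vectors. Unless NP $\subseteq$ BPP, no polynomial-time selector attains the factor $\kappa^c$ when $p$ may be a small power of $n$, where $c>0$ is absolute. Under the randomized gap exponential time hypothesis, nearly optimal selection in polynomial time ends at $p\asymp\log n$. Finally, under a mild condition on the penalty, a randomized least squares estimator that selects no smoothing parameter attains the factor $1+\gamma$ in polynomial time, with a remainder polynomial in $p\log n$.*

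**Keywords** Computational complexity; Concurvity; Generalized cross validation (GCV); Penalized spline; Smoothing parameter selection; Varying-coefficient models.

**Mathematics Subject Classification** 62G08; 62G20; 68Q17.

## 1. Introduction

In the varying-coefficient model (VCM) of Hastie and Tibshirani (1993), the observations satisfy

$$y_i=X_i^\top\beta(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $t_i\in[0,1]$, $X_i\in\mathbb R^p$, and $\beta=(\beta_1,\dots,\beta_p)^\top$ consists of unknown functions. These functions may differ in smoothness, and a common bandwidth is then inefficient (Fan and Zhang, 1999). Lu et al. (2008) therefore fitted (1.1) by the penalized splines of Eilers and Marx (1996), with a separate smoothing parameter for each function. They observed that the cost of a grid search grows exponentially in $p$, and they minimized the GCV score by Newton's method instead.

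The literature on such problems has two parts. The computational part provides fast local optimizers (Gu and Wahba, 1991; Wood, 2000, 2004; Krause et al., 2026). The statistical part studies what an exact minimizer of the criterion would achieve. See Li (1986), Kneip (1994) and Bellec and Yang (2020) for one-parameter families, and Gu and Ma (2005), Arlot and Bach (2009), Kim and Huo (2014) and Feng and Simon (2019) for several parameters. The criteria are not convex, so the guarantees of the second part need not apply to the algorithms of the first. This leaves open whether any efficient algorithm delivers the full benefit of multiple smoothing parameters.

We answer this question for normal errors with known variance. The answer is governed by a condition number $\kappa$ that measures the dependence among the $p$ terms. Under the assumptions and with the additive remainders stated below, the following hold.

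1. When $p$ may be a small power of $n$, the best risk ratio attainable by a polynomial-time selector lies between $\kappa^c$ and $\kappa^2$. The lower bound assumes NP $\not\subseteq$ BPP. The global minimizer of GCV has ratio tending to one in the same models, so the loss is due to computation alone.
2. Every ratio $1+\gamma$ is attainable in polynomial time when $p=O(\log n)$. Under the randomized gap exponential time hypothesis, this fails when $p/\log n\to\infty$, for every $\kappa>1$.
3. An estimator that is not required to be a penalized spline fit attains the ratio $1+\gamma$ in polynomial time, for $p$ up to a small power of $n$ depending on $\kappa$ and $\gamma$.

The closest hardness results known to us concern sparse regression and concave penalties (Natarajan, 1995; Chen et al., 2014; Foster et al., 2015). In particular, Zhang et al. (2014) found a gap, governed by a restricted eigenvalue, between polynomial-time and optimal sparse estimators. Here the penalty is quadratic, the tuning parameters are continuous, and the covariates are sampled from a normal law that may be arbitrarily close to independence. The construction for large $\kappa$ adapts the encoding of label cover by linear equations of Arora et al. (1997).

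Section 2 fixes the notation, and Sec. 3 states the lower bounds. Two selection algorithms are given in Sec. 4, and the estimator that avoids selection is given in Sec. 5. All proofs are collected in the Appendix.

## 2. Penalized Spline Estimation

Let $B(t)$ be a vector of $N$ B-splines. As in Lu et al. (2008), each $\beta_r(t)=B(t)^\top\theta_r$ is taken to be a spline, but $N$ may grow with $n$. Put $q=pN$ and $\theta=(\theta_1^\top,\dots,\theta_p^\top)^\top$, and let $G$ be the $n\times q$ matrix with rows $(X_i\otimes B(t_i))^\top$. After scaling the error variance to one, (1.1) becomes

$$Y=\mu+\epsilon,\qquad \mu=G\theta,\qquad \epsilon\sim \mathrm N(0,I_n),$$

with $\epsilon$ independent of $G$. Let $Q$ be a nonnegative definite penalty matrix, $S_\lambda=\mathrm{diag}(\lambda_1Q,\dots,\lambda_pQ)$ and $H=G^\top G$. The penalized spline estimator and its hat matrix are

$$\hat\theta_\lambda=(H+S_\lambda)^{-1}G^\top Y,\qquad A_\lambda=G(H+S_\lambda)^{-1}G^\top .$$

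Here $\lambda\in[0,\infty]^p$, and infinite values are defined by limits. The loss, the risk given the design, and the GCV score are

$$L(\lambda)=\|A_\lambda Y-\mu\|^2,\qquad R(\lambda)=\|(I-A_\lambda)\mu\|^2+\mathrm{tr}A_\lambda^2,\qquad V(\lambda)=\frac{n\|Y-A_\lambda Y\|^2}{(n-\mathrm{tr}A_\lambda)^2}.$$

The benchmark is $R^*=\min_\lambda R(\lambda)$. A *selector* is an algorithm, possibly randomized, that computes some $\hat\lambda$ and estimates $\mu$ by $A_{\hat\lambda}Y$.

Suppose that $H$ is nonsingular, and let $H_0$ be its block diagonal part, with $p$ blocks of order $N$. The *concurvity index* $\kappa(G)$ is the condition number of $H_0^{-1/2}HH_0^{-1/2}$. It equals one when the $p$ terms are orthogonal.

Suppose that $\kappa(G)\le\kappa$. By a change of basis within each block, we can make $H_0$ a multiple of the identity, make $\|H\|=1$, and make the $r$th penalty diagonal with entries $s_{rj}\ge0$. We call these the *canonical coordinates*. In them $\kappa^{-1}I\preceq H\preceq I$. Put

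$$z=H^{-1}G^\top Y,\qquad F=I-H,\qquad D_\lambda=\mathrm{diag}(d_{rj}),\quad d_{rj}=(1+\lambda_rs_{rj})^{-1},$$

with $d_{rj}=1$ when $s_{rj}=0$. Then $\hat\theta_\lambda$ is the fixed point of

$$\Phi_\lambda(u)=D_\lambda(Hz+Fu), \tag{2.1}$$

which is a contraction with factor $1-1/\kappa$. This map is a damped parallel form of backfitting (Buja et al., 1989).

We write $\|u\|_H^2=u^\top Hu$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. In the upper bounds, time counts arithmetic operations, and an eigendecomposition has polynomial cost. In the lower bounds, a selector is a randomized Turing machine that reads its input to polynomially many digits.

## 3. Asymptotic Properties of Efficient Selectors

The lower bounds hold in a standard setting. Fix $\kappa>1$ and a sequence $\bar p_n\le n^{1/30}$. Let $\mathcal M(\kappa,\bar p_n)$ be the class of models that satisfy the next two assumptions.

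**Assumption 1.** The pairs $(t_i,X_i)$ are i.i.d., $t_i$ is uniform on $[0,1]$, and $X_i\sim\mathrm N(0,\Sigma)$ is independent of $t_i$. The matrix $\Sigma$ is a correlation matrix of order $p\le\bar p_n$ with condition number at most $\kappa$.

**Assumption 2.** The basis consists of $N=\lceil n^{1/4}\rceil$ cubic B-splines with equally spaced knots, and $Q$ is the second-order difference penalty. For every $r$, $\int_0^1\{\beta_r^2+(\beta_r'')^2\}\le1$.

We say that an estimator $\tilde\mu$ has *ratio $\rho$* on the class if, for all large $n$ and every model in the class,

$$\mathrm E(\|\tilde\mu-\mu\|^2\mid G)\le\rho R^*+p\,n^{1/6} \tag{3.1}$$

with probability at least $2/3$ over the design. The remainder is of smaller order than $pn^{1/5}$, the usual risk for $p$ twice differentiable functions.

**Theorem 3.1.** *Suppose that NP $\not\subseteq$ BPP. There is an absolute constant $c>0$ such that, for every $\kappa>1$ and $0<\delta\le1/30$, no polynomial-time selector has ratio $\kappa^c$ on $\mathcal M(\kappa,n^\delta)$.*

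The proof of Theorem 3.1 occupies Appendices C and D.

To locate the value of $p$ at which the difficulty begins, we use the randomized gap exponential time hypothesis, Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that there are constants $a_1,a_2,a_3>0$ with the following property. Among 3-CNF formulas with $v$ variables and at most $a_1v$ clauses, no randomized algorithm with running time $O(2^{a_2v})$ distinguishes the satisfiable ones from those in which every assignment violates at least a fraction $a_3$ of the clauses.

**Theorem 3.2.** *Suppose that Gap-ETH holds. There is $c'>0$, and for every $\kappa>1$ there is $\gamma>0$, such that the following is true. If $\bar p_n/\log n\to\infty$, no selector with running time $2^{c'p}n^{O(1)}$ has ratio $1+\gamma$ on $\mathcal M(\kappa,\bar p_n)$.*

Theorem 3.2 is proved in Appendix C.

**Corollary 3.1.** *A selector that always satisfies $V(\hat\lambda)\le\min_\lambda V(\lambda)+1/n$ has ratio $1+\gamma$ on $\mathcal M(\kappa,n^{1/30})$ for every $\gamma>0$. Hence no such selector runs in polynomial time unless NP $\subseteq$ BPP.*

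**Remark 3.1.** The theorems do not refer to a particular criterion. They cover Newton iterations on GCV or on the restricted likelihood, with any polynomial number of steps and restarts. Their proofs remain valid if the selector is told $\Sigma$ and $\beta$.

**Remark 3.2.** The lower bounds are worst-case statements over the class. In the hard models every $\beta_r$ is a multiple of one oscillating spline, whose frequency is of order $n^{1/5}$. For Theorem 3.2, its amplitude is chosen so that fitting the oscillation and ignoring it are equally good for a single curve. Weak correlations then decide which curves should be fitted, and this decision is a maximum cut problem.

## 4. Selection of Smoothing Parameters

The upper bounds hold for a fixed design, with any basis and any penalty $Q$. We use canonical coordinates.

**Assumption 3.** $\kappa(G)\le\kappa$, $q\le n/2$ and $\|\mu\|\le n$.

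Let $\Lambda_r$ consist of $0$, $\infty$, and all $\lambda_r$ for which some $d_{rj}$ with $s_{rj}>0$ is a multiple of $n^{-2}$. Then $|\Lambda_r|\le n^3$. Put $\Lambda=\prod_r\Lambda_r$. This fine grid keeps the proofs short, and we do not try to optimize the polynomial factors. Define

$$U(\lambda)=\sum_{r=1}^p\sum_{j=1}^N\Big[(1-d_{rj})^2\{z_{rj}^2-(H^{-1})_{rj,rj}\}+\kappa^{-1}d_{rj}^2\Big].$$

The $r$th inner sum involves only $\lambda_r$. A minimizer $\hat\lambda^0$ of $U$ on $\Lambda$ is therefore found by $p$ one-dimensional searches.

**Theorem 4.1.** *Under Assumption 3, $\hat\lambda^0$ is computed in polynomial time. For every $\gamma>0$ there is $C=C(\kappa,\gamma)$ such that*

$$\mathrm EL(\hat\lambda^0)\le(\kappa^2+\gamma)R^*+Cp\log n .$$

To remove the factor $\kappa^2$, we evaluate GCV on a list of points built from the data. A *box* is a product of $p$ intervals of the grids $\Lambda_r$, and its *corner* is its coordinatewise smallest point. Fix $\eta\in(0,1/4]$ and put $K=\lceil\kappa\log(3\kappa/\eta)\rceil$. Steps 1 and 2 are run for each $\ell=1,2,4,\dots$ with $\ell\le24\sqrt\kappa\,n$.

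1. Initialization: start with the single node $(\Lambda,\hat\theta_{\hat\lambda^0})$.
2. Iteration: $K$ times, replace each node $(\mathcal B,u)$ by the following children.
   - (a) Let $\varphi_r(\lambda_r)$ be the $r$th block of $\Phi_\lambda(u)$. Scan the $r$th side of $\mathcal B$ from left to right. Begin a new interval whenever $\varphi_r$ is farther than $\eta\ell/(\kappa\sqrt p)$ from its value at the left end of the current interval.
   - (b) Number these intervals by consecutive integers $j_r$. The number $0$ goes to an interval containing a minimizer of $\|\varphi_r-u_r\|$ on that side.
   - (c) For each product $\mathcal B'$ of intervals with $\sum_r|j_r|\le p(1+16\kappa^2/\eta^2)$, create the child $(\mathcal B',\Phi_{\lambda'}(u))$, where $\lambda'$ is the corner of $\mathcal B'$.
3. Output: among the corners of all final boxes, return a point $\hat\lambda$ with the smallest GCV score.

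**Theorem 4.2.** *Let Assumption 3 hold and let $\gamma>0$. There are $\eta$ and $C$, depending only on $\kappa$ and $\gamma$, such that the algorithm evaluates GCV at most $C^p\log n$ times, runs in time $C^pn^{O(1)}$, and satisfies*

$$\mathrm EL(\hat\lambda)\le(1+\gamma)(1-q/n)^{-3}R^*+Cp\log n .$$

Theorems 4.1 and 4.2 are proved in Appendix E.

**Remark 4.1.** The base $C$ depends neither on $n$ nor on the number of knots. By Theorem 3.2, and under Gap-ETH, the factor $C^p$ cannot be replaced by $2^{o(p)}$.

## 5. Estimation Without Selection

A good $\lambda$ may be hard to find, but a small linear space that nearly contains the corresponding fit is easy to construct. It is then enough to regress on that space. The randomization that separates these two steps is due to Nemirovski (2000).

**Assumption 4.** For each $r$, the positive $s_{rj}$ are within a factor $n^5$ of one another.

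Fix $\eta\in(0,1/4]$ and now put $K=\lceil\kappa\log(1/\eta)\rceil$. Within block $r$, group the coordinates into *bands* according to the value of $\lfloor\eta^{-1}\log s_{rj}\rfloor$. The coordinates with $s_{rj}=0$ form one more band. Let $\Pi_1,\dots,\Pi_M$ be the coordinate projections on all the nonempty bands.

1. Initialization: draw $g\sim\mathrm N(0,I_q)$ independently of $Y$, and put
$$z^{(1)}=z+\eta H^{-1/2}g,\qquad z^{(2)}=z-\eta^{-1}H^{-1/2}g,\qquad \mathcal L_0=\mathrm{span}\{\Pi_az^{(1)}:a\le M\}.$$
2. Iteration: for $i=0,\dots,K-1$, put
$$\mathcal L_{i+1}=\mathrm{span}\{\Pi_aHz^{(1)},\ \Pi_aFu:\ a\le M,\ u\in\mathcal L_i\}.$$
3. Output: return the minimizer $\tilde\theta$ of $\|z^{(2)}-u\|_H$ over $u\in\mathcal L_K$.

**Theorem 5.1.** *Let Assumptions 3 and 4 hold and let $\gamma>0$. There are $\eta$ and $C$, depending only on $\kappa$ and $\gamma$, such that $\tilde\theta$ is computed in time $Kn^{O(1)}$ and*

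$$\mathrm E\|G\tilde\theta-\mu\|^2\le(1+\gamma)R^*+(Cp\log n)^{K+1}.$$

The next statement places the upper bounds in the setting of Sec. 3.

**Corollary 5.1.** *Let $\kappa>1$ and $\gamma>0$.*

*(i) A polynomial-time selector has ratio $\kappa^2+\gamma$ on $\mathcal M(\kappa,n^{1/30})$.*

*(ii) If $\bar p_n=O(\log n)$, a polynomial-time selector has ratio $1+\gamma$ on $\mathcal M(\kappa,\bar p_n)$.*

*(iii) For some $\delta=\delta(\kappa,\gamma)>0$, a polynomial-time estimator has ratio $1+\gamma$ on $\mathcal M(\kappa,n^\delta)$.*

Theorem 5.1 and both corollaries are proved in Appendix F.

**Remark 5.1.** When $1+\gamma<\kappa^c$, part (iii) and Theorem 3.1 separate estimation from selection on one and the same class. We have not determined the best exponent between $c$ and $2$, nor the smallest possible remainder in Theorem 5.1.

## 6. Appendix

The letter $C$ denotes constants whose value may change from line to line.

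### A. Two Preliminary Lemmas

For $H\succ0$ and $S\succeq0$, put

$$b(H,S)=\|(H+S)^{-1}S\theta\|_H^2,\qquad v(H,S)=\mathrm{tr}[\{(H+S)^{-1}H\}^2].$$

Then $R(\lambda)=b(H,S_\lambda)+v(H,S_\lambda)$.

**Lemma A.1.** *If $a\ge1$ and $a^{-1}H'\preceq H\preceq aH'$, then $b(H,S)\le a\,b(H',S)$ and $v(H,S)\le a^2v(H',S)$. Also, $v$ is nondecreasing in $H$.*

*Proof.* We have $v=\sum_j(1+\nu_j)^{-2}$, where the $\nu_j$ are the eigenvalues of $S$ relative to $H$. The claims about $v$ follow from the min-max principle.

For $b$, change coordinates so that $H'=I$. Let $P=H^{1/2}(H+S)^{-1}H^{1/2}$, so that $\|I-2P\|\le1$. Then

$$H^{1/2}(H+S)^{-1}(I+S)=\tfrac12(H^{1/2}+H^{-1/2})+\tfrac12(I-2P)(H^{1/2}-H^{-1/2}).$$

The right side has norm at most $\frac12(a^{1/2}+a^{-1/2})+\frac12(a^{1/2}-a^{-1/2})=a^{1/2}$. Apply this matrix to $(I+S)^{-1}S\theta$. ∎

In canonical coordinates, define $R_0(\lambda)=\|(I-D_\lambda)\theta\|^2+\kappa^{-1}\|D_\lambda\|_{\mathrm F}^2$. Comparing $H$ with $I$ in both directions gives

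$$\kappa^{-1}R_0(\lambda)\le R(\lambda)\le\kappa R_0(\lambda). \tag{A.1}$$

**Lemma A.2.** *Let Assumption 3 hold and let $\eta\in(0,1/4]$. There is $\Delta=C(\kappa,\eta)\,p\log n$ such that, with probability at least $1-n^{-4}$, we have $\|\epsilon\|\le5\sqrt n$ and, for all $\lambda\in[0,\infty]^p$,*

$$|L-R|\le\eta R+\Delta, \tag{A.2}$$

$$(1-q/n-\eta)R-\Delta\le nV-\|\epsilon\|^2\le(1+\eta)(1-q/n)^{-2}R+\Delta, \tag{A.3}$$

$$|U-U_0-R_0|\le\eta R_0+\Delta. \tag{A.4}$$

*Here $U_0=\|z-\theta\|^2-\mathrm{tr}H^{-1}$ does not depend on $\lambda$.*

*Proof.* This is the standard union bound over a fine grid. Let $g$ be standard normal, $a$ a vector and $W$ a symmetric matrix. With probability at least $1-4e^{-x}$,

$$|a^\top g+g^\top Wg-\mathrm{tr}W|\le2(\|a\|+\|W\|_{\mathrm F})\sqrt x+2\|W\|x \tag{A.5}$$

(Boucheron et al., 2013, Example 2.12, together with the normal tail bound).

Write $A=A_\lambda$, $D=D_\lambda$ and $u=\mathrm{tr}A/n$. Since $A$ has rank at most $q$, we have $u\le q/n$ and $nu^2\le(q/n)\,\mathrm{tr}A^2$. The following three variables have the form in (A.5):

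- $L-R$, with $a=-2A(I-A)\mu$ and $W=A^2$;
- $(1-u)^2(nV-\|\epsilon\|^2)-(R-nu^2)$, with $a=2(I-A)^2\mu$ and $W=A^2-2A+(2u-u^2)I$;
- $U-U_0-R_0$, with $a=2H^{-1/2}(I-D)^2\theta$ and $W=H^{-1/2}(D^2-2D)H^{-1/2}$.

In each case $\|W\|\le C$. Also, $\|a\|^2+\|W\|_{\mathrm F}^2$ is at most $CR$ in the first two cases and at most $CR_0$ in the third. Take $x=Cp\log n$ and sum the probabilities over the at most $n^{3p}$ points of $\Lambda$. The inequality $C\sqrt{Rx}\le\eta R+C^2x/\eta$ then gives (A.2)–(A.4) on $\Lambda$. The bound on $\|\epsilon\|$ fails with probability at most $e^{-8n}$.

Every $\lambda$ has a grid point $\lambda'$ with $\|D_\lambda-D_{\lambda'}\|\le n^{-2}$. By (2.1), $A=G(I-DF)^{-1}DG^\top$, and hence $\|A_\lambda-A_{\lambda'}\|\le Cn^{-2}$. Since $\|\mu\|\le n$ and $\|Y\|\le6n$, each of $L,R,nV,U,R_0$ changes by at most $C$ between $\lambda$ and $\lambda'$. ∎

Every selector has $L(\hat\lambda)\le2\|\mu\|^2+2\|\epsilon\|^2$. By the Cauchy–Schwarz inequality, the exceptional event of Lemma A.2 contributes at most a constant to $\mathrm EL(\hat\lambda)$. Upper bounds therefore need to be proved only on the event of the lemma.

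### B. Reduction to a Problem in $p$ Dimensions

Let Assumptions 1 and 2 hold. Put $h=1/(N-3)$, $\Gamma=\int_0^1BB^\top$ and $H'=n\Sigma\otimes\Gamma$. On each knot interval the four nonzero B-splines are linearly independent, so the eigenvalues of $\Gamma$ are of order $h$. Consequently,

$$\mathrm E\|H'^{-1/2}HH'^{-1/2}-I\|_{\mathrm F}^2\le n^{-1}\mathrm E\|\Sigma^{-1/2}X_1\otimes\Gamma^{-1/2}B(t_1)\|^4\le Cp^2N^2/n\to0 .$$

Thus, with probability tending to one uniformly over the class,

$$(1-o(1))H'\preceq H\preceq(1+o(1))H'. \tag{B.1}$$

The same inequalities hold for the block diagonal parts, so $\kappa(G)\le\kappa+o(1)$. Moreover, $\mathrm E\|\mu\|^2\le\kappa np$, and the positive eigenvalues of $Q$ lie between $N^{-4}/C$ and $16$. Hence Assumptions 3 and 4 hold with probability tending to one, with any fixed $\kappa'>\kappa$ in place of $\kappa$.

For $\vartheta\in\mathbb R^p$, $\tau\in[0,\infty)^p$ and $T=\mathrm{diag}(\tau)$, define

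$$\mathcal R(\tau)=\|(I+T\Sigma)^{-1}\vartheta\|_\Sigma^2+c_0\,\mathrm{tr}\{(T^{1/2}\Sigma T^{1/2})^{1/4}\},\qquad c_0=\int_0^\infty\frac{dx}{(1+x^4)^2}.$$

For $W\succ0$, Jensen's inequality gives $\{(W^{-1})_{rr}\}^{-1/4}\le(W^{1/4})_{rr}\le(W_{rr})^{1/4}$. Summing over $r$, and using continuity when some $\tau_r=0$, we obtain

$$\sum_r\{\tau_r/(\Sigma^{-1})_{rr}\}^{1/4}\le\mathrm{tr}\{(T^{1/2}\Sigma T^{1/2})^{1/4}\}\le\sum_r(\tau_r\Sigma_{rr})^{1/4}. \tag{B.2}$$

**Lemma B.1.** *Fix $C_1$ and $\rho'>\rho$, and suppose that a selector has ratio $\rho$ on $\mathcal M(\kappa,\bar p_n)$. Let $\Sigma$ be as in Assumption 1 and let $\max_r|\vartheta_r|\le C_1$. For large $n$, one call of the selector on a simulated sample of size $n$ yields, with probability bounded away from zero, a point $\hat\tau$ with*

$$\mathcal R(\hat\tau)\le\rho'\inf\mathcal R+p\cdot o(1).$$

*The term $o(1)$ is uniform in $\Sigma$ and $\vartheta$ as $n\to\infty$.*

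*Proof. Step 1: the spectrum of the penalty.* Let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of $Q$ relative to $\Gamma$. Let $\phi_1,\dots,\phi_N$ be corresponding splines, orthonormal in $L^2[0,1]$.

On vectors whose first three and last three entries vanish, the forms $Q$ and $\Gamma/h$ agree with circulant forms. Their symbols are $\{2\sin(x/2)\}^4$ and a positive trigonometric polynomial $g(x)$ with $g(0)=1$. The circulant pair has eigenvalues $h^{-1}\{2\sin(x/2)\}^4/g(x)$ at $x=2\pi i/N$, $-N/2<i\le N/2$. By the min-max principle, the two ordered spectra interlace with a shift of at most six indices. Therefore $h\nu_j\ge(j/N)^4/C$ for $j\ge20$, and

$$h\nu_j=(1+o(1))(\pi j/N)^4\qquad\text{as } j\to\infty,\ j/N\to0. \tag{B.3}$$

*Step 2: the model.* Take $k=\lfloor an^{1/5}\rfloor$ for a small constant $a>0$, and let $\beta_r=\vartheta_r(k/n)^{1/2}\phi_k$. The second derivative of a cubic spline is $h^{-2}$ times the linear spline whose coefficients are the second differences of its own. Hence

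$$\int(\beta_r'')^2\le h^{-3}\nu_k\vartheta_r^2k/n\le Ck^5/n .$$

For small $a$, the model therefore belongs to the class. A sample from it, rounded to polynomially many digits, can be generated in polynomial time with total variation error $o(1)$.

*Step 3: the risk.* Put $\tau_r=n/(\lambda_r\nu_k)$. By (B.1) and Lemma A.1, replacing $H$ by $H'$ changes $R(\lambda)$ by a factor $1+o(1)$, uniformly in $\lambda$. Under $H'$ the problem splits over the functions $\phi_j$. The $j$th part has Gram matrix $n\Sigma$ and penalty $n(\nu_j/\nu_k)T^{-1}$, and only the $k$th part contains signal. Let $m_1,\dots,m_p$ be the eigenvalues of $T\Sigma$. Then

$$\frac{R(\lambda)}k=(1+o(1))\Big\{\|(I+T\Sigma)^{-1}\vartheta\|_\Sigma^2+\sum_{i=1}^pv_n(m_i)\Big\},\qquad v_n(m)=\frac1k\sum_{j=1}^N\Big(1+\frac{\nu_j}{m\nu_k}\Big)^{-2},$$

with boundary values defined by limits.

If $n^{-1/25}\le m^{1/4}\le n^{1/25}$, then $km^{1/4}\to\infty$ and $km^{1/4}/N\to0$. Step 1 and dominated convergence give $v_n(m)=(c_0+o(1))m^{1/4}$ uniformly in this range. Since $v_n$ is increasing, it is $o(1)$ below the range. Above the range it is at least $n^{1/25}/C$, which is of larger order than $p$. It follows that, for each fixed $C_2$,

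$$R(\lambda)/k=\mathcal R(\tau)+p\cdot o(1)\quad\text{whenever } \min\{R(\lambda)/k,\mathcal R(\tau)\}\le C_2p. \tag{B.4}$$

In particular, $\tau$ is finite at all such points.

*Step 4: the selector.* Since $\inf\mathcal R\le\mathcal R(0)=O(p)$, (B.4) gives $R^*/k\le\inf\mathcal R+p\cdot o(1)$. With probability at least $2/3-o(1)$, the design satisfies (3.1), (B.1) and Assumption 3. Given such a design, Markov's inequality shows that $L(\hat\lambda)\le(1+\eta)(\rho R^*+pn^{1/6})$ with probability at least $\eta/(1+\eta)$. If (A.2) also holds, then

$$\frac{R(\hat\lambda)}k\le\frac{1+\eta}{1-\eta}\,\rho\inf\mathcal R+p\cdot o(1).$$

Choose $\eta$ small and apply (B.4) again. ∎

### C. Proof of Theorem 3.2, and of Theorem 3.1 for Bounded $\kappa$

We use the following known reduction (Papadimitriou and Yannakakis, 1991; see also Alimonti and Kann, 2000). A 3-CNF formula with $m'$ clauses is mapped in polynomial time to a graph with $m\asymp m'$ vertices and degrees at most an absolute constant $d$. Any cut within $x$ of the maximum is mapped back, in polynomial time, to an assignment within $Cx$ of the optimum.

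By the PCP theorem (Arora et al., 1998), it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed fraction of the clauses. Hence, for some constant $a_0>0$, finding a cut within $a_0m$ of the maximum is NP-hard. Under Gap-ETH, with a possibly smaller $a_0$, it cannot be done in randomized time $O(2^{a_4m})$ for some $a_4>0$.

*A single curve with two optimal fits.* For $0<w<1$, let

$$\psi(w)=c_0w^{-3/4}(1-w)^{-1/4}(2-w)^{-1}.$$

We have $(\log\psi)''\ge1$, and $\psi$ tends to infinity at both ends. Thus $\psi$ has a unique minimizer $w_*$. With $\alpha_0=\psi(w_*)$, we have $\psi(w)-\alpha_0\ge\alpha_0(w-w_*)^2/2$. Define

$$f(w)=\alpha_0(1-w)^2+c_0\{w/(1-w)\}^{1/4}=\alpha_0+w(2-w)\{\psi(w)-\alpha_0\}.$$

For an absolute constant $c_1>0$ and all $w\in[0,1)$,

$$f(0)=f(w_*)=\alpha_0,\qquad f(w)\ge\alpha_0+c_1\min\{w^2,(w-w_*)^2\}. \tag{C.1}$$

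*Coupling the curves.* Let $\mathsf A$ be the adjacency matrix of the graph, let $p=2m$, and put

$$J=\frac1{2d}\,\mathsf A\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\Sigma=I+\omega J,\qquad\vartheta=\sqrt{\alpha_0}\,\mathbf 1,$$

where $0<\omega\le1/2$. The matrix $J$ has zero diagonal, $\|J\|\le1$ and $J\mathbf 1=0$. Hence $\Sigma$ is a correlation matrix with condition number at most $(1+\omega)/(1-\omega)$, and $(\Sigma^{-1})_{rr}=1+O(\omega^2)$.

Let $w_r=\tau_r/(1+\tau_r)$, $W=\mathrm{diag}(w)$ and $u=\mathbf 1-w$. Since $I+T\Sigma=(I+T)(I+\omega WJ)$,

$$\|(I+T\Sigma)^{-1}\mathbf 1\|_\Sigma^2=\|u\|^2+\omega\,u^\top(I-2W)Ju+O(\omega^2p).$$

Put $\chi(x)=x(3-2x)$, applied to vectors coordinatewise. Because $J\mathbf 1=0$, we have $u^\top(I-2W)Ju=\chi(w)^\top Jw$. Using (B.2) and $f\ge\alpha_0$, we obtain, uniformly in $\tau$,

$$\mathcal R(\tau)=\{1+O(\omega^2)\}\sum_rf(w_r)+\alpha_0\omega\,\chi(w)^\top Jw. \tag{C.2}$$

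*Rounding.* Choose $\xi\in\{0,1\}^p$ so that $w_*\xi_r$ is the point of $\{0,w_*\}$ nearest to $w_r$, and put $e=w-w_*\xi$. With $c_2=\alpha_0w_*\chi(w_*)>0$,

$$\alpha_0\chi(w)^\top Jw=c_2\,\xi^\top J\xi+O(\sqrt p\,\|e\|).$$

By (C.1), $\sum_rf(w_r)\ge\alpha_0p+c_1\|e\|^2$. Also, $c_1\|e\|^2/2-C\omega\sqrt p\,\|e\|\ge-C'\omega^2p$. For small $\omega$, (C.2) therefore gives

$$\mathcal R(\tau)\ge\alpha_0p+c_2\omega\,\xi^\top J\xi-C\omega^2p .$$

Conversely, for any $\xi\in\{0,1\}^p$, the choice $w=w_*\xi$ gives $\mathcal R\le\alpha_0p+c_2\omega\,\xi^\top J\xi+C\omega^2p$. Note also that $\inf\mathcal R\le\mathcal R(0)=\alpha_0p$. Hence, if $\mathcal R(\hat\tau)\le(1+2c_3\omega)\inf\mathcal R+p\cdot o(1)$, the rounding $\hat\xi$ of $\hat\tau$ satisfies

$$\hat\xi^\top J\hat\xi\le\min_\xi\xi^\top J\xi+C\{c_3+\omega+o(1)\}p .$$

For vertex $i$, put $\sigma_i=\xi_{i,1}-\xi_{i,2}\in\{0,\pm1\}$. Then $\xi^\top J\xi=d^{-1}\sum\sigma_i\sigma_j$, where the sum is over the edges. This sum is affine in each $\sigma_i$, so zeros can be replaced by signs one at a time without increasing it. For a sign vector, the sum equals the number of edges minus twice the size of the cut. Thus there are constants $c_3,\omega_0>0$, depending only on $a_0$, such that for fixed $\omega\le\omega_0$ and large $n$ we obtain a cut within $a_0m$ of the maximum.

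*Conclusion.* Given $\kappa>1$, put $\omega_1=\min\{\omega_0,(\kappa-1)/(\kappa+1)\}$ and take a rational $\omega\in[\omega_1/2,\omega_1]$. Suppose that a selector has ratio $1+c_3\omega$. By Lemma B.1, a bounded number of independent calls produces such a cut with probability at least $2/3$.

For Theorem 3.2, take $\gamma=c_3\omega$ and $n=\lceil2^{\zeta m}\rceil$, with a constant $\zeta>0$. Since $\bar p_n/\log n\to\infty$, we have $p\le\bar p_n$ for large $m$. The total time is $2^{2c'm}n^{O(1)}$. If $c'=a_4/4$ and $\zeta$ is small, this is $O(2^{a_4m})$, which contradicts Gap-ETH.

For Theorem 3.1, take $n=\lceil p^{1/\delta}\rceil$. The total time is polynomial, so NP $\subseteq$ BPP. On any fixed interval $1<\kappa\le\kappa_0$, $\omega$ is at least a constant times $\log\kappa$. Hence $\kappa^c\le1+c_3\omega$ on that interval for some $c=c(\kappa_0)>0$. ∎

### D. Proof of Theorem 3.1 for Large $\kappa$

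A *label cover* instance consists of a bipartite graph, a finite set of labels for each side, and for each edge $e=(u,v)$ a map $\pi_e$ from the labels of $u$ to those of $v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

For every fixed $\gamma_0\in(0,1/2)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma_0$ can. This holds for biregular graphs whose degrees and label sets have size at most $\gamma_0^{-C}$, with $C$ absolute (Arora et al., 1998; Raz, 1998; Feige, 1998).

We may assume that the graph is $d$-regular, with $m$ vertices on each side. To arrange this, replace each vertex by as many copies as its degree, and each edge by the complete bipartite graph between the copies of its ends. Choosing the label of a random copy shows that the optimal fraction is unchanged.

*The instance.* Let $\alpha$ be a large integer and $\gamma_0=\alpha^{-4}/4$. Introduce one covariate for each pair of a vertex and one of its labels. For $x\in\mathbb R^p$, define

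$$\Psi(x)=\frac1d\sum_{e=(u,v)}\Psi_e(x),\qquad\Psi_e(x)=\Big(1-\sum_bx_{vb}\Big)^2+\alpha^2\sum_b\Big(x_{vb}-\sum_{a:\pi_e(a)=b}x_{ua}\Big)^2 .$$

Write $\Psi(x)=\|y-Zx\|^2$. By linear programming, find $x^0\ge0$ with $\Psi(x^0)=0$. If none exists, the instance is not satisfiable and we stop. Otherwise, the entries of $x^0$ at each vertex form a probability vector. Put

$$\Sigma=Z^\top Z+\alpha^{-1}I,\qquad\vartheta=\sqrt\alpha\,x^0 .$$

Then $\Sigma_{rr}\le2+\alpha^2$ and $(\Sigma^{-1})_{rr}\le\alpha$, and each row of $\Sigma$ has at most $\alpha^C$ nonzero entries.

For a positive diagonal matrix $P$, the function $\mathcal R$ is unchanged under $(\Sigma,\vartheta,T)\mapsto(P\Sigma P,P^{-1}\vartheta,P^{-2}T)$. When applying Lemma B.1, we can therefore rescale $\Sigma$ to a correlation matrix. Its condition number is at most $\alpha^{C_3}$, with $C_3$ absolute.

Let $x^\tau$ minimize $\|x-x^0\|_\Sigma^2+\sum_rx_r^2/\tau_r$, with $x_r=0$ required when $\tau_r=0$. The first term of $\mathcal R(\tau)$ equals

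$$\alpha\|x^\tau-x^0\|_\Sigma^2=\alpha\Psi(x^\tau)+\|x^\tau-x^0\|^2 .$$

*Satisfiable instances.* Let $x^*$ be the indicator of a labeling that satisfies every edge, and take $\tau=\alpha x^*$. Comparing $x^\tau$ with $x^*$ bounds the first term of $\mathcal R$ by $\|x^*-x^0\|^2+2m\le6m$. By (B.2),

$$\inf\mathcal R\le6m+2c_0m\{\alpha(2+\alpha^2)\}^{1/4}\le C\alpha^{3/4}m. \tag{D.1}$$

*Small risk gives a good labeling.* Suppose that $\mathcal R(\tau)<\alpha m/16$, and write $x=x^\tau$. Then $\Psi(x)<m/16$. From (B.2), and from comparing $x$ with $0$,

$$\sum_r\tau_r^{1/4}\le C\alpha^{5/4}m,\qquad\sum_rx_r^2/\tau_r\le\|x^0\|_\Sigma^2\le3m .$$

Call a vertex *good* if its contributions to these sums are at most $16C\alpha^{5/4}$ and $48$, respectively. At most $m/8$ vertices are not good, and fewer than half of the edges have $\Psi_e\ge1/8$. Thus at least $3/8$ of the edges have two good ends and $\Psi_e<1/8$.

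The *list* of a good vertex $u$ consists of the labels $a$ with $\tau_{ua}\ge\alpha^{-2}$. For large $\alpha$ it has at most $16C\alpha^{7/4}\le\alpha^2$ elements. By the Cauchy–Schwarz inequality, again for large $\alpha$,

$$\Big(\sum_{a\text{ not listed}}|x_{ua}|\Big)^2\le48\cdot\alpha^{-3/2}\cdot16C\alpha^{5/4}\le\frac1{16}.$$

Consider an edge $e=(u,v)$ with good ends such that $\pi_e$ sends no listed label of $u$ to a listed label of $v$. With $s=\sum_bx_{vb}$,

$$\sum_{b\text{ listed}}\Big(x_{vb}-\sum_{a:\pi_e(a)=b}x_{ua}\Big)=s+\zeta,\qquad|\zeta|\le\tfrac12 .$$

The list has at most $\alpha^2$ elements, so

$$\Psi_e\ge(1-s)^2+(s+\zeta)^2\ge(1+\zeta)^2/2\ge1/8 .$$

Hence at least $3/8$ of the edges have a matching pair of listed labels. Choosing labels at random from the lists satisfies, on average, a fraction at least $\frac38\alpha^{-4}>\gamma_0$ of the edges.

*Conclusion.* In the second kind of instance, therefore, $\mathcal R\ge\alpha m/16$ everywhere. Suppose that a polynomial-time selector has ratio $c_4\alpha^{1/4}$ on $\mathcal M(\kappa,n^\delta)$, where $\kappa\ge\alpha^{C_3}$ and $c_4$ is a small absolute constant. Apply Lemma B.1 with $n=\lceil p^{1/\delta}\rceil$. For fixed $\alpha$ we have $p=O(m)$. By (D.1), a large satisfiable instance yields $\mathcal R(\hat\tau)<\alpha m/20$ with probability bounded away from zero. Repeating the call and evaluating $\mathcal R(\hat\tau)$ distinguishes the two kinds of instance, so NP $\subseteq$ BPP.

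Take $\alpha=\lfloor\kappa^{1/C_3}\rfloor$. There are absolute constants $\kappa_0$ and $c>0$ such that, for $\kappa\ge\kappa_0$, this $\alpha$ is large enough and $c_4\alpha^{1/4}\ge\kappa^c$. Appendix C covers $1<\kappa\le\kappa_0$. ∎

### E. Proofs of Theorems 4.1 and 4.2

We work on the event of Lemma A.2. Constants $C_\kappa$ depend only on $\kappa$.

By (A.4) and the last paragraph of the proof of that lemma,

$$(1-\eta)R_0(\hat\lambda^0)\le(1+\eta)\min_\lambda R_0(\lambda)+C\Delta .$$

With (A.1) and (A.2), this gives

$$L(\hat\lambda^0)\le\frac{(1+\eta)^2}{1-\eta}\,\kappa^2R^*+C\Delta. \tag{E.1}$$

Theorem 4.1 follows on taking $\eta$ small.

*Cost of the algorithm.* At most $C^p$ integer vectors satisfy the constraint in Step 2(c). The depth $K$ is constant, and there are $O(\log n)$ values of $\ell$. Each node costs polynomial time. This proves the bounds on the cost.

*A good point is never discarded.* Fix $\lambda\in\Lambda$ with $R(\lambda)\le R^*+C$, and put $u_0=\hat\theta_{\hat\lambda^0}$. Let $\ell$ be the smallest of $1,2,4,\dots$ with $\|\hat\theta_\lambda-u_0\|\le\ell$. Every fitted coefficient vector has norm at most $\sqrt\kappa\|Y\|\le6\sqrt\kappa\,n$, so the algorithm uses this $\ell$. By (A.2) and (E.1), $\ell^2\le C_\kappa R^*+C\Delta$.

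Suppose that a node $(\mathcal B,u)$ has $\lambda\in\mathcal B$ and $\|\hat\theta_\lambda-u\|\le\ell$. Then $\|\Phi_\lambda(u)-u\|\le2\ell$. Each coordinate of $\varphi_r$ is monotone. Hence, for $x_1\le x_2\le x_3$,

$$\|\varphi_r(x_1)-\varphi_r(x_3)\|^2\ge\|\varphi_r(x_1)-\varphi_r(x_2)\|^2+\|\varphi_r(x_2)-\varphi_r(x_3)\|^2 .$$

This is the property of ordered smoothers used by Bellec and Yang (2020).

Let $\lambda_r$ lie in interval $j_r$, and let $\lambda_r^\circ$ be the minimizer in Step 2(b). Between these two points lie $|j_r|$ successive left ends of intervals. Therefore

$$(|j_r|-1)\frac{\eta^2\ell^2}{\kappa^2p}\le\|\varphi_r(\lambda_r)-\varphi_r(\lambda_r^\circ)\|^2\le4\|\varphi_r(\lambda_r)-u_r\|^2 .$$

Summing over $r$ shows that the box $\mathcal B'$ containing $\lambda$ is retained.

Let $u'$ be the vector attached to $\mathcal B'$. The values $\Phi_{\lambda''}(u)$, $\lambda''\in\mathcal B'$, differ from one another by at most $\eta\ell/\kappa$. By (2.1),

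$$\|\hat\theta_{\lambda''}-u'\|\le(1-1/\kappa)\|\hat\theta_{\lambda''}-u\|+\eta\ell/\kappa\qquad\text{for all }\lambda''\in\mathcal B'. \tag{E.2}$$

In particular, $\|\hat\theta_\lambda-u'\|\le\ell$. By induction, $\lambda$ belongs to a final box. Let $u_K$ be the vector attached to that box.

*The final box is accurate.* Any $\lambda''$ in this box lies in the same first-level box as $\lambda$. Thus $\|\Phi_{\lambda''}(u_0)-u_0\|\le3\ell$, and the contraction property gives $\|\hat\theta_{\lambda''}-u_0\|\le3\kappa\ell$. Iterating (E.2),

$$\|\hat\theta_{\lambda''}-u_K\|\le3\kappa\ell e^{-K/\kappa}+\eta\ell\le2\eta\ell .$$

The corner $\lambda'$ of the box therefore has $\|\hat\theta_{\lambda'}-\hat\theta_\lambda\|\le4\eta\ell$. Since $\|G\|=1$, we get $L(\lambda')^{1/2}\le L(\lambda)^{1/2}+4\eta\ell$. By (A.2),

$$R(\lambda')\le(1+C_\kappa\eta)R^*+C\Delta .$$

Finally, $V(\hat\lambda)\le V(\lambda')$ and $1-q/n-\eta\ge(1-2\eta)(1-q/n)$. Hence (A.3) and (A.2) give

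$$L(\hat\lambda)\le(1+C_\kappa\eta)(1-q/n)^{-3}R^*+C\Delta .$$

Choose $\eta$ with $C_\kappa\eta\le\gamma$. ∎

### F. Proofs of Theorem 5.1 and the Corollaries

By Assumption 4, $M\le Cp\eta^{-1}\log n$. Also, $\dim\mathcal L_{i+1}\le M(1+\dim\mathcal L_i)$, so $\dim\mathcal L_K\le(2M)^{K+1}$. Each iteration orthonormalizes at most $q(q+1)$ vectors of $\mathbb R^q$. This gives the bound on the running time.

The vectors $z^{(1)}$ and $z^{(2)}$ are jointly normal and uncorrelated, and hence independent. Both have mean $\theta$. Their covariances are $(1+\eta^2)H^{-1}$ and $(1+\eta^{-2})H^{-1}$. The space $\mathcal L_K$ depends only on $z^{(1)}$. Therefore

$$\mathrm E\|\tilde\theta-\theta\|_H^2\le\mathrm E\min_{u\in\mathcal L_K}\|u-\theta\|_H^2+(1+\eta^{-2})(2M)^{K+1}. \tag{F.1}$$

Let $\lambda$ attain $R^*$, and let $D=D_\lambda$. Let $\hat\theta$ be the corresponding fit computed from $z^{(1)}$. Then $\hat\theta=D(Hz^{(1)}+F\hat\theta)$ and $\mathrm E\|\hat\theta-\theta\|_H^2\le(1+\eta^2)R^*$.

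Define $\tilde D$ as $D$, but with each $s_{rj}$ replaced by the smallest value in its band. The matrix $\tilde D$ is a linear combination of the $\Pi_a$, and

$$0\le\tilde d_{rj}-d_{rj}\le2\eta\min(d_{rj},1-d_{rj}). \tag{F.2}$$

Put $u_0=\tilde Dz^{(1)}$ and $u_{i+1}=\tilde D(Hz^{(1)}+Fu_i)$. Then $u_i\in\mathcal L_i$ and

$$u_{i+1}-\hat\theta=\tilde DF(u_i-\hat\theta)+e,\qquad e=(\tilde D-D)\{\theta+H(z^{(1)}-\theta)+F(\hat\theta-\theta)\}.$$

Hence $\|u_K-\hat\theta\|\le\eta\|u_0-\hat\theta\|+\kappa\|e\|$. By (F.2) and (A.1),

$$\mathrm E\|e\|^2\le C\eta^2\{\|(I-D)\theta\|^2+\|D\|_{\mathrm F}^2+\mathrm E\|\hat\theta-\theta\|^2\}\le C_\kappa\eta^2R^* .$$

Similarly, $u_0-\theta=-(I-\tilde D)\theta+\tilde D(z^{(1)}-\theta)$ gives $\mathrm E\|u_0-\hat\theta\|^2\le C_\kappa R^*$. Thus $\mathrm E\|u_K-\hat\theta\|^2\le C_\kappa\eta^2R^*$, and

$$\mathrm E\|u_K-\theta\|_H^2\le(1+C_\kappa\eta)R^* .$$

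Substituting in (F.1) and choosing $\eta$ small proves Theorem 5.1.

For the corollaries, recall from Appendix B that on $\mathcal M(\kappa,n^{1/30})$ we have $q/n\to0$, and Assumptions 3 and 4 hold with probability tending to one for any fixed $\kappa'>\kappa$.

If $V(\hat\lambda)\le\min V+1/n$, then (A.2) and (A.3) give $\mathrm E\{L(\hat\lambda)\mid G\}\le(1+\gamma)R^*+Cp\log n$ for large $n$. Together with Theorem 3.1, this proves Corollary 3.1.

Corollary 5.1 follows from Theorems 4.1, 4.2 and 5.1, applied with $\kappa'$ close to $\kappa$ and with $\gamma/2$ in place of $\gamma$. In part (ii), $C^p$ is polynomial in $n$. In part (iii), take $\delta\le1/30$ with $\delta(K+1)<1/6$. ∎
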